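\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\rd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\cen}{\mathrm{cen}}

\begin{document}
\title{Injectivity of ReLU layers: large deviations and a second threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
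\maketitle

\begin{abstract}
\noindent
How unlikely is it that a wide random ReLU layer fails to be injective, or that a narrow one is injective?
We study $x\mapsto\mathrm{ReLU}(Wx)$ for a Gaussian $m\times n$ matrix $W$, with $m/n\to\alpha$.
Maillard, Bandeira, Belius, Dokmani\'c and Nakajima proved injectivity with high probability for $\alpha>7.65$, and Xie recently established a sharp threshold $\alpha_\inj<7$.
We determine the exact exponential rate of the failure probability for every $\alpha>\alpha_\inj$, through a Parisi formula for fractional moments in the spherical perceptron.
Below $\alpha_\inj$ we find a second sharp threshold $\alpha_\cen\in(4,\alpha_\inj)$, at which the probability of injectivity drops from $e^{-\Theta(n)}$ to $e^{-\Theta(n^2)}$. It is the injectivity threshold of the layer with centered weights.
We also show that the average Euler characteristic overestimates the failure probability by an exponential factor for every $\alpha>4+2\sqrt2$.
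\end{abstract}

\tableofcontents

\section{Introduction}

What is the probability that a ReLU layer with random weights is injective?
Let $W\in\R^{m\times n}$ have i.i.d.\ $\mathcal N(0,1)$ entries and rows $W_\mu$, and let
\[
\varphi_W(x)_\mu=\max\big(0,\,W_\mu\cdot x/\sqrt n\big),\qquad \mu=1,\dots,m .
\]
We write $p_{m,n}$ for the probability that $\varphi_W$ is injective on $\R^n$. Throughout, $n\to\infty$ and $m/n\to\alpha>1$.
The main theorem of Maillard et al.\ \cite[Theorem 1.8]{MBBDN} states that $p_{m,n}\to1$ when $\alpha$ exceeds a replica-symmetric bound, approximately $7.65$.
Xie \cite{Xie} then characterized the point at which the limit of $p_{m,n}$ jumps from $0$ to $1$.
Our subject is how fast these two limits are reached.

\subsection{Injectivity and the spherical perceptron}

\paragraph{Notation --}
We use $\mu_n$ for the uniform probability on the unit sphere $\cS^{n-1}$, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.
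We set $\theta(h)=\one\{h>0\}$. The variable $\xi$ is $\mathcal N(0,1)$, $B$ is a Brownian motion, and ``w.h.p.'' means with probability tending to one.
Constants $c,C>0$ do not depend on $n$. For a random variable $Y$,
\[
\LL_s[Y]=s^{-1}\log\EE e^{sY}\quad(s>0),\qquad \LL_0[Y]=\EE Y .
\]
Dots and primes denote derivatives in $t$ and $h$. We write $\psi+\kappa h$ for the function $h\mapsto\psi(h)+\kappa h$.

\paragraph{Injectivity and the ground state --}
Let $N_t(x)=\#\{\mu:W_\mu\cdot x>t\}$ and $E^\star=\min_{x\in\cS^{n-1}}N_0(x)$.
If every $n$ rows of $W$ are linearly independent, then $\varphi_W$ is injective exactly when $E^\star\ge n$; see \cite{Put} and \cite[Section 1.3 and Appendix A.1]{MBBDN}. Thus
\begin{equation}\label{eq:criterion}
p_{m,n}=\PP[E^\star\ge n].
\end{equation}
For a potential $\psi:\R\to\R$, the ground state value of the spherical perceptron is $M_\psi=\max_{x\in\cS^{n-1}}\sum_\mu\psi(W_\mu\cdot x)$. In particular $E^\star=-M_{-\theta}$.

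\paragraph{The zero-temperature Parisi functional --}
Let $\cU$ be the set of pairs $(\gamma,\chi)$, where $\chi>0$ and $\gamma:[0,1)\to[0,\infty)$ is non-decreasing, right-continuous and takes finitely many values.
Put $\lambda(t)=\chi+\int_t^1\gamma$, and let $f$ solve
\begin{equation}\label{eq:pde0}
\dot f=-\tfrac12\big(f''+\gamma(t)f'^2\big),\qquad f(1,h)=\sup_{y\in\R}\Big\{\psi(y)-\frac{(y-h)^2}{2\chi}\Big\}.
\end{equation}
This is a finite recursion: $f(t,h)=\LL_{\gamma(t)}[f(t',h+\sqrt{t'-t}\,\xi)]$ whenever $\gamma$ is constant on $[t,t')$.
For $\psi=-\theta$ the terminal condition is $-\min\{1,h_+^2/(2\chi)\}$. We define
\begin{equation}\label{eq:P}
\cP_\psi(\gamma,\chi)=\alpha f(0,0)+\frac12\int_0^1\frac{\rd t}{\lambda(t)},\qquad
G_\psi(s)=\inf_{(\gamma,\chi)\in\cU,\ \gamma\ge s}\cP_\psi(\gamma,\chi)\quad(s\ge0).
\end{equation}
By direct substitution, replacing $\psi$ with $\psi+\kappa h$ replaces $f(t,h)$ with
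\begin{equation}\label{eq:shift}
f\big(t,h+\kappa\lambda(t)\big)+\kappa h+\tfrac12\kappa^2\lambda(t).
\end{equation}

\subsection{Related work}

\paragraph{The injectivity threshold --}
The first bounds are due to Puthawala et al.\ \cite{Put}, Paleka \cite{Pal} and Clum \cite{Clu}.
Besides proving their upper bound, the authors of \cite{MBBDN} predicted a threshold near $6.698$. Stojnic \cite{Sto} obtained consistent values by lifted random duality.
The closest work to ours is \cite{Xie}. It proves that $E^\star/n$ converges to the zero-temperature limit of a Parisi formula, and deduces a sharp threshold $\alpha_\inj\in[4,7)$.
With the bounded differences inequality, this makes the atypical outcome at most exponentially likely on each side. It identifies neither the exponent nor the speed.
The free energy of the spherical perceptron with a general bounded continuous potential is computed in \cite{OAI}; see also \cite{CCGM,ChM}.

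\paragraph{The average Euler characteristic --}
Let $q_{m,n}$ be the expected Euler characteristic of
\[
\mathcal K=\{x\in\cS^{n-1}:N_0(x)<n\},
\]
a set which is non-empty with probability $1-p_{m,n}$.
A non-rigorous evaluation of $q_{m,n}$ suggested a threshold near $8.34$ \cite{Pal,Clu}.
This prediction was refuted in \cite{MBBDN}, whose authors asked whether rare matrices with an exponentially large Euler characteristic account for the error.

\paragraph{Large deviations in spin glasses --}
For Gaussian Hamiltonians, fractional moments of the partition function were computed by Talagrand \cite{Tal07}. Chen et al.\ \cite{CGK} used them to find the upper large deviations of the ground state.
For spherical mixed $p$-spin models, Huang and Sellke \cite{HS} proved a transition in the speed of deviations that was predicted in \cite{LFD}. Their proof uses exponentially many nearly orthogonal near-optimal points.
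These works are the models for our two theorems. They do not cover the perceptron, whose energy is neither Gaussian nor convex in $W$.

\subsection{Main results}

\subsubsection{Two thresholds}

We define
\[
f^\star(\alpha)=-G_{-\theta}(0),\qquad f^\star_\cen(\alpha)=-\inf_{\kappa\in\R}G_{-\theta+\kappa h}(0).
\]
The parameter $\kappa$ is a Lagrange multiplier for the constraint $\sum_\mu W_\mu\cdot x=0$.

\begin{proposition}[The thresholds are distinct]\label{prop:thresholds}
Each of $f^\star$ and $f^\star_\cen$ crosses the value $1$ exactly once, from below. The respective crossing points $\alpha_\inj$ and $\alpha_\cen$ satisfy $4<\alpha_\cen<\alpha_\inj$.
\end{proposition}

We will see that $f^\star(\alpha)=\lim\EE E^\star/n$, so that $\alpha_\inj$ is the threshold of \cite{Xie}.

\subsubsection{Above the injectivity threshold}

\begin{theorem}[Exact exponent of non-injectivity]\label{thm:above}
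For every $\alpha>1$,
\[
\lim_{n\to\infty}-\frac1n\log(1-p_{m,n})=I(\alpha):=\sup_{(\gamma,\chi)\in\cU}\ \gamma(0)\,\big[-1-\cP_{-\theta}(\gamma,\chi)\big].
\]
The exponent $I(\alpha)$ is finite, and it is positive if and only if $\alpha>\alpha_\inj$.
\end{theorem}

This allows a comparison with the Euler characteristic. For $\alpha>4+2\sqrt2\simeq6.83$, let $z\in(0,1)$ be the smaller root of $(\alpha-1)z(1-z)=1+z$, and set
\[
\Sigma(\alpha)=\alpha\log\frac{1+2z-z^2}{2}-2\log z .
\]

\begin{corollary}[The error of the Euler characteristic]\label{cor:euler}
For every $\alpha>4+2\sqrt2$ we have $n^{-1}\log q_{m,n}\to\Sigma(\alpha)$ and $\Sigma(\alpha)+I(\alpha)>0$.
Conditionally on non-injectivity, the expected Euler characteristic of $\mathcal K$ is $\exp\{n(\Sigma(\alpha)+I(\alpha))+o(n)\}$.
\end{corollary}

Numerically, $\Sigma$ vanishes at $\alpha\simeq8.34$. This is the point where the rarity of failure balances the conditional Euler characteristic, which is the mechanism proposed in \cite{MBBDN}. The exponential error persists for all larger $\alpha$.

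\subsubsection{Below the injectivity threshold}

\begin{theorem}[A second sharp threshold]\label{thm:below}
For suitable $c,C>0$ depending on $\alpha$, and all large $n$:
\begin{itemize}
\item[$(i)$] If $\alpha_\cen<\alpha<\alpha_\inj$, then $e^{-Cn}\le p_{m,n}\le e^{-cn}$.
\item[$(ii)$] If $\alpha<\alpha_\cen$, then $p_{m,n}\le e^{-cn^2}$. If moreover $\alpha>4$, then $p_{m,n}\ge e^{-Cn^2}$.
\end{itemize}
\end{theorem}

Let $\bar w=m^{-1}\sum_\mu W_\mu$ and $W^c=W-\one\bar w^\top$. The proof also shows that $\alpha_\cen$ is the sharp injectivity threshold of the centered layer $\varphi_{W^c}$.
Making $\bar w$ small has probability $e^{-O(n)}$, and restores injectivity for $\alpha>\alpha_\cen$. By $(ii)$, no event of probability $e^{-o(n^2)}$ restores it for $\alpha<\alpha_\cen$.

\subsection{Structure of the paper and open problems}

Section~\ref{sec:moments} states a Parisi formula for fractional moments and deduces Theorem~\ref{thm:above}. Section~\ref{sec:second} proves Theorem~\ref{thm:below}.
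The Parisi formula is proved in Appendix~\ref{app:parisi}, and all remaining proofs are in Appendix~\ref{app:proofs}.

\paragraph{Constants below the threshold --}
Theorem~\ref{thm:below} gives the speed but not the constant in the exponent. In regime $(i)$, that constant should involve negative moments of the partition function. We give no matching lower bound on $p_{m,n}$ for $\alpha\le4$.

\paragraph{Numerical values --}
We have not evaluated $\alpha_\cen$ or $I(\alpha)$ numerically, and we do not certify the value $6.698$ of $\alpha_\inj$.

\section{Fractional moments: exact exponent of non-injectivity}\label{sec:moments}

\subsection{A Parisi formula for fractional moments}

We call a potential $\phi$ \emph{regular} if it is smooth and each of its derivatives of order at least one is bounded.
For $r\in[0,1)$, let $\cM_r$ be the set of non-decreasing right-continuous functions $\zeta:[0,1)\to[r,1]$. It is compact in $L^1$.
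Let $\lambda_\zeta(t)=\int_t^1\zeta$, and let $f_\zeta$ solve $\dot f=-\frac12(f''+\zeta f'^2)$ with $f(1,\cdot)=\phi$. Put
\[
V_\phi(\zeta)=f_\zeta(0,0),\qquad
S_\chi(\zeta)=\frac12\int_0^1\Big(\frac1{\chi+\lambda_\zeta(t)}-\frac1{\chi+1-t}\Big)\rd t,\qquad
\cF_\phi=\alpha V_\phi+S_0 .
\]
For $\chi>0$ the functional $S_\chi$ is continuous, and $S_\chi\uparrow S_0\in[0,\infty]$ as $\chi\downarrow0$. Hence $S_0$ is lower semicontinuous. It is also non-increasing in $\zeta$.
The identity \eqref{eq:shift} holds for $f_\zeta$, with $\lambda_\zeta$ in place of $\lambda$.

\paragraph{Standard facts on the Parisi PDE --}
Each $h$-derivative of $f_\zeta$ of positive order is bounded uniformly in $\zeta$. Moreover $f_\zeta$ and these derivatives depend continuously on $\zeta$, in the uniform norm.
This follows from the maximum principle for $f'$, Duhamel's formula and Gr\"onwall's lemma, and needs no convexity of $\phi$; compare \cite{JT}.
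If $\rd X_t=\zeta f'_\zeta(t,X_t)\rd t+\rd B_t$ and $X_0=0$, then $f'_\zeta(t,X_t)$ is a martingale by It\^o's formula.
So $\Gamma_\zeta(t)=\EE f'_\zeta(t,X_t)^2$ is non-decreasing in $t$. It is jointly continuous in $(\zeta,t)$.
The Feynman--Kac formula for the linearized PDE gives
\begin{equation}\label{eq:variation}
V_\phi(\tilde\zeta)-V_\phi(\zeta)=\frac12\int_0^1\!\!\int_0^1(\tilde\zeta-\zeta)(t)\,\Gamma_{\zeta+a(\tilde\zeta-\zeta)}(t)\,\rd t\,\rd a .
\end{equation}
Integrating by parts in $t$, we get
\begin{equation}\label{eq:monotone}
\lambda_{\tilde\zeta}\le\lambda_\zeta\ \text{ on }[0,1]\quad\Longrightarrow\quad V_\phi(\tilde\zeta)\le V_\phi(\zeta).
\end{equation}

We include in the partition function an independent field $g\sim\mathcal N(0,\mathrm I_n)$ of strength $\nu\ge0$, which is needed in Section~\ref{sec:second}:
\[
Z_{\phi,\nu}=\int\exp\Big\{\sum_{\mu=1}^m\phi(W_\mu\cdot x)+\sqrt{\nu n}\,g\cdot x\Big\}\mu_n(\rd x),\qquad Z_\phi=Z_{\phi,0}.
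\]

\begin{theorem}[Fractional moments]\label{thm:moments}
Let $\phi$ be regular and $\nu\ge0$.
\begin{itemize}
\item[$(i)$] For $r\in[0,1)$,
$\displaystyle\ \lim_{n\to\infty}\frac1n\LL_r[\log Z_{\phi,\nu}]=\min_{\zeta\in\cM_r}\Big\{\cF_\phi(\zeta)+\frac\nu2\int_0^1\zeta\Big\}$.
\item[$(ii)$] For $r\in(0,1)$ and $\zeta\in\cM_0$,
$\displaystyle\ \limsup_{n\to\infty}\frac1{rn}\EE_W\log\EE_gZ_{\phi,\nu}^r\le\cF_\phi(\zeta)+\frac\nu2\int_0^1\max(\zeta,r)$.
\end{itemize}
\end{theorem}

The case $r=\nu=0$ is the known free energy formula. To pass from moments to probabilities we need the following.

\begin{lemma}[Differentiability]\label{lem:diff}
The function $r\mapsto r\min_{\cM_r}\cF_\phi$ is differentiable on $(0,1)$.
\end{lemma}

\subsection{The zero-temperature limit}

Fix a smooth non-decreasing function $\ell$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\eta>0$ let $\psi^+_\eta(h)=-\ell(h/\eta-1)$ and $\psi^-_\eta(h)=-\ell(h/\eta+2)$.
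These potentials are regular, $\psi^-_\eta\le-\theta\le\psi^+_\eta$, and
\begin{equation}\label{eq:sandwich}
N_{2\eta}(x)\le-\sum_\mu\psi^+_\eta(W_\mu\cdot x)\le N_\eta(x)\le N_{-\eta}(x)\le-\sum_\mu\psi^-_\eta(W_\mu\cdot x)\le N_{-2\eta}(x).
\end{equation}
The next lemma compares the two ends of this chain. It is a version of \cite[Proposition A.4]{Xie} with an arbitrary exponential rate, and is proved by the same argument.

\begin{lemma}[Creating a margin]\label{lem:margin}
For every $K>0$ there is $C_K$, and then for every $\eps\in(0,1/2)$ there are $\delta,\eta_0>0$, such that for large $n$ the following hold outside an event of probability $e^{-Kn}$.
\begin{itemize}
\item[$(i)$] $\|W\|\le C_K\sqrt n$, and every unit vector $x$ has $|W_\mu\cdot x|\le\delta$ for at most $(1+\eps)n$ rows.
\item[$(ii)$] For every $\eta\le\eta_0$ and unit $x$, there is a unit $x'$ with $\|x-x'\|\le\eps$ and $N_{-2\eta}(x')\le N_{2\eta}(x)+4\eps n$.
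\end{itemize}
\end{lemma}

For regular $\psi$ and $0\le s<\beta$, Theorem~\ref{thm:moments} gives
\begin{equation}\label{eq:Gbeta}
G^\beta_\psi(s):=\frac1\beta\min_{\cM_{s/\beta}}\cF_{\beta\psi}=\lim_{n\to\infty}\frac1n\LL_s\big[\beta^{-1}\log Z_{\beta\psi}\big].
\end{equation}

\begin{proposition}[Laplace transform of the ground state]\label{prop:zero}
Let $s\ge0$ and $\kappa\in\R$.
\begin{itemize}
\item[$(i)$] For regular $\psi$, $\ \lim_{n}n^{-1}\LL_s[M_\psi]=\lim_{\beta\to\infty}G^\beta_\psi(s)=G_\psi(s)$.
\item[$(ii)$] $\lim_nn^{-1}\LL_s[M_{-\theta+\kappa h}]=\lim_{\eta\downarrow0}G_{\psi^\pm_\eta+\kappa h}(s)=G_{-\theta+\kappa h}(s)$.
\end{itemize}
\end{proposition}

\subsection{From moments to probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Let $\Lambda(s)=sG_{-\theta}(s)=\lim n^{-1}\log\EE e^{-sE^\star}$. By \eqref{eq:P},
\[
I(\alpha)=\sup_{s\ge0}\{-s-\Lambda(s)\}.
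\]
Markov's inequality gives $1-p_{m,n}\le e^{sn}\EE e^{-sE^\star}$. Hence $\liminf-n^{-1}\log(1-p_{m,n})\ge I(\alpha)$.
Since $\PP[E^\star=0]\ge2^{-m}$, we have $\Lambda\ge-\alpha\log2$, and $I(\alpha)$ is finite.

For the converse, let $Y=\beta^{-1}\log Z_{\beta\psi^-_\eta}$. Then $-m\le Y\le-E^\star$, so $Y>-n$ implies non-injectivity.
The functions $\tilde\Lambda(s)=sG^\beta_{\psi^-_\eta}(s)=\lim n^{-1}\log\EE e^{sY}$ are $\alpha$-Lipschitz.
Given $\eps\in(0,1/2)$, Proposition~\ref{prop:zero} therefore lets us fix $\eta$ and $\beta>4\alpha$ with $|\tilde\Lambda-\Lambda|\le\eps$ on $[0,4\alpha]$.
Let $s_*$ maximize
\[
J(s)=-(1-\eps)s-\tilde\Lambda(s)
\]
on this interval. We have $J(4\alpha)\le-2\alpha+\alpha\log2+\eps<0=J(0)$, so $s_*<4\alpha$.

Suppose that $s_*>0$. By Lemma~\ref{lem:diff}, $\tilde\Lambda'(s_*)=-1+\eps$.
Chernoff's bound then shows that $Y/n\to-1+\eps$ in probability under the law tilted by $e^{s_*Y}$. Removing the tilt gives
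\[
\PP[Y>-n]\ge e^{-nJ(s_*)-o(n)}.
\]
Suppose that $s_*=0$. Then $G^\beta_{\psi^-_\eta}(s)\ge-1+\eps$ for small $s>0$. This extends to $s=0$, by testing with $\max(\zeta,s/\beta)$ in \eqref{eq:Gbeta}.
As $Y$ is $C\sqrt n$-Lipschitz in $W$, Gaussian concentration gives $Y>-n$ w.h.p., so the same bound holds.
In both cases $J(s_*)\le I(\alpha)+(4\alpha+1)\eps$. Letting $\eps\downarrow0$ proves the formula.

Finally, $I(\alpha)>0$ if and only if $\cP_{-\theta}(\gamma,\chi)<-1$ for a pair with $\gamma(0)>0$. Replacing $\gamma$ by $\max(\gamma,s)$ with $s\downarrow0$ shows that this is equivalent to $f^\star(\alpha)>1$.
\end{proof}

\section{Centered weights: the second threshold}\label{sec:second}

\subsection{Injectivity at a cost of order \texorpdfstring{$n$}{n}}\label{subsec:linear}

\begin{proof}[Proof of Theorem~\ref{thm:below}$(i)$]
We have $\EE E^\star/n\to f^\star(\alpha)<1$, and replacing a row changes $E^\star$ by at most one. The upper bound follows from McDiarmid's inequality.

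For the lower bound we only use $\alpha>\alpha_\cen$. By Proposition~\ref{prop:zero} there are $\kappa$ and $\eta$ with $G_{\psi^+_\eta+\kappa h}(0)<-1$.
Let $W'$ be a Gaussian $m\times(n+1)$ matrix, with mean row $\bar w'$. By Gaussian concentration, its value $M_{\psi^+_\eta+\kappa h}$ is less than $-n$ w.h.p.
The linear term vanishes on the hyperplane orthogonal to $\bar w'$. By \eqref{eq:sandwich}, w.h.p.\ every unit vector $x$ in this hyperplane has $W'_\mu\cdot x>\eta$ for more than $n$ rows.

The matrix $W'-\one\bar w'^\top$ is independent of $\bar w'$, and its law is invariant under rotations on the right. So the restriction of $W'$ to the hyperplane has the law of $W^c$. Therefore
\begin{equation}\label{eq:centered}
\min_{x\in\cS^{n-1}}\#\{\mu:W^c_\mu\cdot x>\eta\}>n\qquad\text{w.h.p.}
\end{equation}
The event $\|\bar w\|\le\eta$ is independent of $W^c$ and has probability at least $e^{-Cn}$. Together with \eqref{eq:centered}, it implies $E^\star>n$.
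\end{proof}

\subsection{Cancelling the effective field}

We now assume $\alpha<\alpha_\cen$ and fix $\eps>0$ with $f^\star_\cen(\alpha)\le1-5\eps$.
From $M_{-\theta+\kappa h}\ge|\kappa|\,\|W^\top\one\|-m$ we get $G_{-\theta+\kappa h}(0)\ge|\kappa|\sqrt\alpha-\alpha$.
The functions $\kappa\mapsto G^\beta_{\psi^-_\eta+\kappa h}(0)$ are convex by \eqref{eq:Gbeta}. They converge to this coercive function as $\beta\to\infty$ and then $\eta\downarrow0$, and by convexity the convergence is locally uniform.
We can therefore fix $\eta$ and $\beta$ for which the minimum over $\kappa$ is attained and is at least $-1+4\eps$. With $\kappa$ a minimizer, set
\[
\phi=\beta(\psi^-_\eta+\kappa h),\qquad\Phi(b)=\min_{\cM_0}\cF_{\phi+bh}.
\]
Then $\Phi(b)\ge\Phi(0)\ge\beta(-1+4\eps)$ for all $b\in\R$.

\begin{lemma}[Zero is an overlap]\label{lem:zero}
Every minimizer $\zeta$ of $\cF_\phi$ on $\cM_0$ satisfies $f'_\zeta(0,0)=0$ and $\zeta(t)>0$ for all $t>0$. Moreover $\Phi(b)\le\Phi(0)+Cb^2$.
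\end{lemma}

\begin{proof}
Since $S_0(\zeta)<\infty$, we have $\lambda_\zeta>0$ on $[0,1)$. By \eqref{eq:shift},
\[
0\le\Phi(b)-\Phi(0)\le\alpha\big[f_\zeta(0,b\lambda_\zeta(0))-f_\zeta(0,0)+\tfrac12b^2\lambda_\zeta(0)\big].
\]
This gives $f'_\zeta(0,0)=0$, and then the bound on $\Phi$.

Suppose that $q=\inf\{t:\zeta(t)>0\}$ is positive, and fix $q'\in(q,1)$. For $\tilde\zeta\in\cM_0$ equal to $\zeta$ on $[q',1)$, eq.~\eqref{eq:variation} yields
\[
0\le\cF_\phi(\tilde\zeta)-\cF_\phi(\zeta)=\frac12\int_0^{q'}(\tilde\zeta-\zeta)D+o(\|\tilde\zeta-\zeta\|_{L^1}),\qquad D(t)=\alpha\Gamma_\zeta(t)-\int_0^t\lambda_\zeta^{-2}.
\]
Taking $\tilde\zeta=\zeta\one_{[q+\tau,1)}$ with $\tau\downarrow0$ shows that $D(q)\le0$. Taking $\tilde\zeta=\max(\zeta,\tau)$ shows that $\int_0^qD\ge0$.

On $[0,q]$ we have $X=B$, and $\lambda_\zeta$ is constant. Let $a_j$ be the coefficients of $f'_\zeta(q,\sqrt q\,\cdot)$ in the orthonormal Hermite basis. Then $a_0=f'_\zeta(0,0)=0$, and
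\[
D(t)=\alpha\sum_{j\ge1}a_j^2(t/q)^j-\frac t{\lambda_\zeta(0)^2},\qquad0\le t\le q .
\]
This function is convex, with $D(0)=0$, $D(q)\le0$ and $\int_0^qD\ge0$. It must vanish identically.
Hence $a_1\ne0$ and $a_j=0$ for $j\ge2$. This contradicts the boundedness of $f'_\zeta$.
\end{proof}

Let $\mathcal G$ be the Gibbs measure on $\cS^{n-1}$ with partition function $Z_\phi$. Consider the set of directions that violate injectivity with a margin,
\[
\cA=\{x\in\cS^{n-1}:N_{-\eta}(x)\le(1-2\eps)n\}.
\]
We claim that for some $c_1>0$,
\begin{equation}\label{eq:gibbs}
\mathcal G(\cA^c)\le e^{-c_1n}\qquad\text{w.h.p.}
\end{equation}
Indeed, $n^{-1}\log Z_{\phi+bh}\to\Phi(b)\le\Phi(0)+Cb^2$ in probability. By Chernoff's bound, the set where $\kappa\sum_\mu W_\mu\cdot x>\eps n$ has exponentially small $\mathcal G$-measure w.h.p.
So does the set where $\sum_\mu\phi(W_\mu\cdot x)<n(\Phi(0)-\beta\eps)$, because $\mu_n$ has total mass one.
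Outside these two sets we have $-\sum_\mu\psi^-_\eta(W_\mu\cdot x)\le(1-2\eps)n$, and \eqref{eq:sandwich} gives $x\in\cA$.

\subsection{Escaping every small subspace}

Let $P_U$ denote the orthogonal projection onto a subspace $U$.

\begin{proposition}[Delocalization]\label{prop:deloc}
For every $\delta>0$ there is $c>0$ such that, for large $n$ and with probability at least $2/3$, the following holds. For every subspace $U\subseteq\R^n$ with $\dim U\le cn$, some $x\in\cA$ satisfies $\|P_Ux\|<2\delta$.
\end{proposition}

\begin{proof}
We measure the response of $\mathcal G$ to a weak field. For $A\subseteq\cS^{n-1}$ let
\[
T_A(g)=\log\int_Ae^{\sqrt{\nu n}\,g\cdot x}\mathcal G(\rd x),\qquad T=T_{\cS^{n-1}},\qquad Q(W)=\frac1r\log\EE_ge^{rT}-\EE_gT\ge0 .
\]

\emph{The response is small on average.}
Let $\zeta_\nu$ minimize $\cF_\phi(\zeta)+\frac\nu2\int\zeta$ on $\cM_0$. Along some sequence $\nu\downarrow0$ it converges to a limit $\zeta$, which minimizes $\cF_\phi$ by lower semicontinuity.
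Lemma~\ref{lem:zero} gives $\int(r-\zeta)_+=o(r)$ as $r\downarrow0$. We can thus fix $r\in(0,1)$, and then $\nu\in(0,c_1)$, with $\int(r-\zeta_\nu)_+\le r\delta^2/8$.
Subtracting part $(i)$ of Theorem~\ref{thm:moments}, at moment zero, from part $(ii)$ gives
\begin{equation}\label{eq:response}
\limsup_{n\to\infty}\frac1n\EE Q(W)\le\frac\nu2\int_0^1(r-\zeta_\nu)_+\le\frac{\nu r\delta^2}{16}.
\end{equation}

\emph{Localization forces a large response.}
Fix $W$ satisfying \eqref{eq:gibbs}. Suppose that $\|P_Ux\|\ge2\delta$ on all of $\cA$, for some $U$ with $\dim U\le cn$.
Using a $1/2$-net of the unit sphere of $U$, partition $\cA$ into at most $5^{cn}$ sets $A_v$, where $\|v\|=1$ and $x\cdot v\ge\delta$ on $A_v$.
Adding $\cA^c$ and discarding null sets, we get $J\le5^{cn}+1$ pieces.
Each $T_A$ is $\sqrt{\nu n}$-Lipschitz in $g$, so the Gaussian maximal inequality gives
\[
0\le\EE_gT\le\max_A\EE_gT_A+\log J+\sqrt{2\nu n\log J}.
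\]
Choose $c$ so that, for large $n$, the last two terms sum to at most $n\min(c_1,\nu r\delta^2)/4$.
By Jensen's inequality, $\EE_gT_{\cA^c}\le-c_1n+\nu n/2\le-c_1n/2$. The maximum is therefore attained at some $A_v$.

For $y\ge0$ we have $T(g+yv)\ge T_{A_v}(g)+y\delta\sqrt{\nu n}$. Shift the Gaussian measure by $yv$, with $y=r\delta\sqrt{\nu n}$, and apply Jensen's inequality:
\[
\frac1r\log\EE_ge^{rT}\ge\EE_gT(g+yv)-\frac{y^2}{2r}\ge\EE_gT_{A_v}+\frac{\nu r\delta^2n}2 .
\]
Hence $Q(W)\ge\nu r\delta^2n/4$. By \eqref{eq:response} and Markov's inequality, this has probability at most $1/4+o(1)$.
\end{proof}

\subsection{Injectivity at a cost of order \texorpdfstring{$n^2$}{n2}}

\begin{proof}[Proof of Theorem~\ref{thm:below}$(ii)$]
Let $C_0=2+\sqrt\alpha$ and $\delta=\min\{1,\eta\sqrt\eps/C_0\}/4$.
Let $\Omega$ be the set of matrices of norm at most $C_0\sqrt n$ that satisfy the conclusion of Proposition~\ref{prop:deloc}. Its probability is at least $1/2$ for large $n$.

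Put $\rho=\eta\sqrt{\eps c}/2$, and take $W\in\Omega$ and any matrix $\Delta$ with $\|\Delta\|_F\le\rho n$.
Let $U$ be spanned by the top $\lfloor cn\rfloor$ right singular vectors of $\Delta$. On $U^\perp$, the norm of $\Delta$ is at most $\rho\sqrt{n/c}$.
Pick $x\in\cA$ with $\|P_Ux\|<2\delta$, and let $x'=x-P_Ux\ne0$. Then
\[
\|(W+\Delta)x'-Wx\|\le2\delta C_0\sqrt n+\rho\sqrt{n/c}\le\eta\sqrt{\eps n}.
\]
So at most $\eps n$ coordinates move by more than $\eta$, and $(W+\Delta)x'$ has at most $(1-\eps)n$ positive coordinates.
Thus every matrix within Frobenius distance $\rho n$ of $\Omega$ has $E^\star<n$. The Gaussian isoperimetric inequality gives $p_{m,n}\le e^{-\rho^2n^2/2}$.

For the lower bound, let $\alpha>4$. Let $A$ and $A'$ be two disjoint blocks of $m'=\lfloor m/2\rfloor$ rows of $W$.
Choose a new $\eps\in(0,1/2)$ with $m'\ge(2+2\eps)n$ for large $n$. Let $\delta$ be given by Lemma~\ref{lem:margin} for the matrix $A$, with $K=1$.
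Suppose that $A$ satisfies part $(i)$ of that lemma, and that $\|A+A'\|\le\delta\sqrt{\eps n}$.
For every unit $x$, at least $m'-(1+2\eps)n\ge n$ indices satisfy $|(A_\mu+A'_\mu)\cdot x|\le\delta<|A_\mu\cdot x|$.
For each such index, $A_\mu\cdot x$ or $A'_\mu\cdot x$ is positive. Hence $E^\star\ge n$.

Given $A$, the probability that $\|A+A'\|\le\delta\sqrt{\eps n}$ is at least
\[
e^{-\|A\|_F^2/2}\,\PP\big[\|A'\|\le\delta\sqrt{\eps n}\big]\ge e^{-Cn^2}.
\]
The first bound uses the symmetry of the ball. The second uses that dilating a set by $\tau\le1$ multiplies its Gaussian measure by at least $\tau^{m'n}$.
\end{proof}

\noindent\textbf{Remark --}
W.h.p.\ $\|W-W^c\|_F=O(\sqrt n)$, and $W$ is within distance $\rho n/2$ of $\Omega$. Also, every $n$ rows of $W^c$ are almost surely linearly independent.
So $\varphi_{W^c}$ is non-injective w.h.p.\ for $\alpha<\alpha_\cen$. By \eqref{eq:centered}, it is injective w.h.p.\ for $\alpha>\alpha_\cen$.

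\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:thresholds}}

Here $f$ denotes the solution of \eqref{eq:pde0} for $\psi=-\theta$. It is non-increasing in $h$, with values in $[-1,0]$.
By \eqref{eq:shift}, $f^\star\le f^\star_\cen\le\alpha$.
Both functions are suprema of affine functions of $\alpha$ with negative intercept. So they are continuous, and their ratios to $\alpha$ are non-decreasing.
The pair $(\gamma,\chi)=(0,1)$ shows that $f^\star\to\infty$.
It thus suffices to prove that $f^\star_\cen(4)<1$ and $f^\star_\cen(\alpha_\inj)>1$.

\paragraph{A bound from martingales --}
We use the control approach of \cite{AC}, with a constraint known from incremental algorithms \cite{MZ,HSS}.
Let $Y_t=\int_0^t\sigma\,\rd B$, where $\sigma$ is bounded and progressively measurable, and $\EE(\sigma_t-1)^2\le1/\alpha$ for all $t$. We claim that
\begin{equation}\label{eq:control}
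f^\star_\cen(\alpha)\le\alpha\,\PP[Y_1>0].
\end{equation}
Fix $\kappa$ and $(\gamma,\chi)$, and let $\tilde f$ solve \eqref{eq:pde0} for $-\theta+\kappa h$.
Set $u_t=\int_0^t(\sigma-1)\lambda^{-1}\rd B$ and $X_t=B_t+\int_0^t\gamma u$. By Fubini's theorem,
\[
X_1+\chi u_1=Y_1,\qquad\int_0^1\gamma\,\EE u_t^2\,\rd t+\chi\EE u_1^2=\int_0^1\frac{\EE(\sigma_t-1)^2}{\lambda(t)}\rd t\le\frac1\alpha\int_0^1\frac{\rd t}{\lambda(t)}.
\]
The drift of $\tilde f(t,X_t)$ is $\gamma(u\tilde f'-\tilde f'^2/2)\le\gamma u^2/2$. Also $\tilde f(1,X_1)\ge-\theta(Y_1)+\kappa Y_1-\chi u_1^2/2$, and $\EE Y_1=0$.
Hence $\cP_{-\theta+\kappa h}(\gamma,\chi)\ge-\alpha\PP[Y_1>0]$, which proves \eqref{eq:control}.

Take $\alpha=4$. Up to a time $t_0<1$, let $Y$ be the oscillating Brownian motion with $\sigma=3/2$ on $\{Y>0\}$ and $\sigma=1/2$ elsewhere.
It has Brownian scaling, its marginals have no atoms, and $\PP[Y_t>0]=\frac{1/2}{1/2+3/2}=\frac14$ \cite{KW}.
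After $t_0$, take $\sigma=1$ until $Y$ hits zero, and $\sigma=0$ from then on.
For $t_0$ close to $1$ this absorption has probability at most $1/4$, so the constraint on $\sigma$ holds.
Negative paths cannot become positive, while positive paths are absorbed with positive probability. So $\PP[Y_1>0]<1/4$, and $f^\star_\cen(4)<1$.

\paragraph{Centering gains a fixed amount --}
Let $\alpha=\alpha_\inj$ and $\eps\in(0,1/2)$. Choose $(\gamma,\chi)$ with $\cP_{-\theta}(\gamma,\chi)\le-1+\eps$. Then $f(0,0)\le-1/(2\alpha)$ and $1/(2\lambda(0))\le\alpha$.

Let $\bar\gamma=\gamma(1/2)$. If $\bar\gamma>0$, the monotonicity of $\LL_s$ in $s$ gives $f(\frac12,h)\ge\bar\gamma^{-1}\log\PP[h+B_{1/2}\le0]$.
At an independent point $h\sim\mathcal N(0,\frac12)$, this probability is uniform on $[0,1]$.
So $f(0,0)\ge\EE f(\frac12,B_{1/2})\ge-1/\bar\gamma$, which forces $\bar\gamma\le2\alpha$.

Let $a=1/(8\alpha)$, and define $A$ by $\PP[B_{1/2}>A]=a$. Jensen's inequality gives
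\[
f(\tfrac12,-A)\ge-a,\qquad-4a\ge f(0,0)\ge f(\tfrac12,A)-a .
\]
Thus $f(\frac12,\cdot)$ decreases by at least $2a$ on $[-A,A]$.

Let $0=t_0<\dots<t_j=1/2$ contain the jumps of $\gamma$ in $[0,\frac12]$, and put $f_i=f(t_i,b+B_{t_i})$. Differentiating the recursion gives
\[
f'(0,b)=\EE\Big[f'(\tfrac12,b+B_{1/2})\exp\sum_{i<j}\gamma(t_i)(f_{i+1}-f_i)\Big].
\]
By summation by parts, the exponent is at least $-\bar\gamma\ge-2\alpha$. Hence $f'(0,b)\le-c$ for $b\in[0,1]$, where $c>0$ depends only on $\alpha$.
Using \eqref{eq:shift} with $\kappa=b/\lambda(0)$, we obtain
\[
f^\star_\cen(\alpha)\ge1-\eps+\alpha\max_{0\le b\le1}(cb-\alpha b^2).
\]
Letting $\eps\downarrow0$ gives $f^\star_\cen(\alpha_\inj)>1$. \qed

\subsection{Proof of Corollary~\ref{cor:euler}}

\paragraph{An exact formula --}
A formula for $q_{m,n}$ appears in \cite{Pal}; we derive the form that we need.
Put $k=n-1$ and $l=m-k\ge n$. The set $\mathcal K$ consists of the points lying in at least $l$ of the hemispheres $\{W_\mu\cdot x\le0\}$.
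An intersection of $j\ge n$ of them is almost surely empty or contractible. By Wendel's theorem \cite{Wen}, it is non-empty with probability
\[
2^{1-j}\sum_{i\le k}\binom{j-1}i=[w^k]\,\frac2{1-w^2}\Big(\frac{1+w}2\Big)^j,
\]
where $[w^k]$ extracts a Taylor coefficient.
We use the identity $\one\{N\ge l\}=\sum_{j\ge l}(-1)^{j-l}\binom{j-1}{l-1}\binom Nj$ twice.
We first apply it to the number of hemispheres containing a point, and use the additivity of the Euler characteristic. We then apply it to a binomial variable $N$, to sum the resulting polynomial in $(1+w)/2$. This gives
\[
q_{m,n}=[w^k]\,\frac{2^{1-m}}{1-w^2}\sum_{i\le k}\binom mi(1-w)^i(1+w)^{m-i}.
\]

\paragraph{Asymptotics --}
Let $z_n\to z$ be the root defined with $m/k$ in place of $\alpha$. Let
\[
H(w)=\log(1-w)+\Big(\frac mk-1\Big)\log(1+w)-\log w,\qquad
A_n(w)=\sum_{j\le k}\frac{\binom m{k-j}}{\binom mk}\Big(\frac{1+w}{1-w}\Big)^j.
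\]
By Cauchy's formula,
\[
q_{m,n}=2^{1-m}\binom mk\oint_{|w|=z_n}\frac{A_n(w)}{1-w^2}\,e^{kH(w)}\frac{\rd w}{2\pi\mathrm iw}.
\]
On this circle the $j$-th term of $A_n$ has modulus at most $z_n^j$. So $A_n$ converges uniformly in the angle, and $A_n(z_n)\to1/(1-z)$.
Next,
\[
wH'(w)=\frac{(\frac mk-1)w(1-w)-(1+w)}{1-w^2}
\]
vanishes at $z_n$, with a positive derivative that stays away from zero.
The real part of $H(z_ne^{\mathrm i\vartheta})$ is concave in $\cos\vartheta$, and its slope at $\cos\vartheta=1$ is $(w\partial_w)^2H(z_n)>0$. So it has a unique, non-degenerate maximum at $\vartheta=0$.
The saddle point method gives $q_{m,n}=\Theta(n^{-1/2})\,2^{-m}\binom mke^{kH(z_n)}$.

Since $z_n(1-z_n)/(1+z_n)=k/(m-k)$, the number $z_n^{2k}\binom mke^{kH(z_n)}$ is the largest term in the binomial expansion of $(z_n(1-z_n)+(1+z_n))^m$. Therefore $n^{-1}\log q_{m,n}\to\Sigma(\alpha)$.

\paragraph{The strict inequality --}
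In Theorem~\ref{thm:above}, take $\gamma\equiv s=-\log z$, and choose $\chi$ with $(1+s/\chi)^{-1/2}=z$.
The variable $\omega=e^{-s\xi^2/(2\chi)}$ has mean $z$, and $\max(z,\omega)<z+\omega-z\omega$ almost surely. Hence
\[
-I(\alpha)\le s+s\cP_{-\theta}(\gamma,\chi)=-2\log z+\alpha\log\frac{1+\EE\max(z,\omega)}2<\Sigma(\alpha).
\]
The conditional expectation in the statement equals $q_{m,n}/(1-p_{m,n})$. \qed

\subsection{Proof of Lemma~\ref{lem:diff}}

The function is convex, being a limit of logarithmic Laplace transforms. It is therefore enough to touch it from above, at a given $r$, by a differentiable function.
Let $\zeta$ be a minimizer in $\cM_r$. For $r'\in(0,1)$ set $\tau=(1-r')/(1-r)$ and $\zeta_{r'}=1-\tau(1-\zeta)\in\cM_{r'}$.
By \eqref{eq:variation}, $V_\phi(\zeta_{r'})$ is differentiable in $r'$. With $e(t)=1-t-\lambda_\zeta(t)$, we have
\[
2S_0(\zeta_{r'})=\int_0^1\Big(\frac1{1-t-\tau e(t)}-\frac1{1-t}\Big)\rd t .
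\]
The $\tau$-derivative of the integrand lies between $0$ and $e(t)/(r'(1-t))^2$. Moreover $\int e(t)(1-t)^{-2}\rd t\le2S_0(\zeta)<\infty$.
So $r'\mapsto r'\cF_\phi(\zeta_{r'})$ is the required function. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}

Choose $C_K$ with $\PP[\|W\|>C_K\sqrt n]\le e^{-Kn}/2$.
Consider a submatrix formed by $\lceil(1+\eps)n\rceil$ or $\lfloor(1-\eps)n\rfloor$ rows. Up to transposition it has size $a\times b$, with $n\le a\le2n$ and $a-b\ge\eps n$.
Suppose that $\|W\|\le C_K\sqrt n$ and that the least singular value of this submatrix is below $2\delta\sqrt n$. Then some point of a $\delta$-net of $\cS^{b-1}$ has an image of norm at most $(C_K+2)\delta\sqrt n$.
This has probability at most $(3/\delta)^b(C\delta)^a$.
For small $\delta$, a union bound over at most $2^m$ submatrices costs less than $e^{-Kn}/2$.
We may thus assume that all their least singular values are at least $2\delta\sqrt n$.

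For a unit $x$, the set $T=\{\mu:|W_\mu\cdot x|\le\delta\}$ then has fewer than $\lceil(1+\eps)n\rceil$ elements. This is $(i)$.

Choose a set $T'$ of $\lfloor(1-\eps)n\rfloor$ rows with $|T\setminus T'|\le3\eps n$. There is $y$ with $\|y\|\le1/\delta$ and $W_\mu\cdot y=-1$ for all $\mu\in T'$.
Let $x''=x+6\eta y$ and $x'=x''/\|x''\|$. For small $\eta$ we have $\|x''\|\le2$, $\|x-x'\|\le\eps$ and $8\eta\le\delta$.

Consider a row with $W_\mu\cdot x\le2\eta$ that is not in $T\setminus T'$. If $\mu\in T'$, then $W_\mu\cdot x''\le-4\eta$.
Otherwise $W_\mu\cdot x<-\delta$, and again $W_\mu\cdot x''\le-4\eta$ unless $6\eta|W_\mu\cdot y|>\delta/2$.
For small $\eta$ there are at most $144C_K^2\eta^2\delta^{-4}n\le\eps n$ such exceptions. This proves $(ii)$. \qed

\subsection{Proof of Proposition~\ref{prop:zero}}

We use the following comparison twice. Suppose that $|Y|,|Y'|\le C_1(n+\sqrt n\|W\|)$, and that $Y\le Y'+\eps n$ outside an event of probability $e^{-Kn}$.
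If $K$ is large in terms of $C_1$, $\alpha$ and $s$, then
\begin{equation}\label{eq:compare}
\LL_s[Y]\le\LL_s[Y']+\eps n+o(n).
\end{equation}
This follows from the Cauchy--Schwarz inequality on the exceptional event, since $\EE e^{2sY}\le e^{Cn}$ and $\EE e^{sY'}\ge e^{-Cn}$.

\paragraph{Regular potentials --}
Let $\psi$ have Lipschitz constant $L$. A ball of radius $\delta\le1$ in the sphere has measure at least $(\delta/3)^n$, so
\[
0\le M_\psi-\beta^{-1}\log Z_{\beta\psi}\le L\delta\sqrt m\,\|W\|+n\beta^{-1}\log(3/\delta).
\]
By \eqref{eq:compare} and \eqref{eq:Gbeta}, part $(i)$ reduces to showing that $G^\beta_\psi(s)\to G_\psi(s)$.

First fix $(\gamma,\chi)\in\cU$ with $\gamma\ge s$, and put $\tau=1-\chi/\beta$. For large $\beta$, define $\zeta\in\cM_{s/\beta}$ as $\gamma/\beta$ on $[0,\tau)$ and $1$ on $[\tau,1)$.
For the potential $\beta\psi$, Laplace's method gives
\[
\beta^{-1}f_\zeta(\tau,h)=\LL_\beta\big[\psi(h+\sqrt{\chi/\beta}\,\xi)\big]\longrightarrow f(1,h).
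\]
The convergence is uniform in $h$, because $\psi$ is Lipschitz. Also $f(\tau,\cdot)\to f(1,\cdot)$ uniformly.
On $[0,\tau]$, the functions $\beta^{-1}f_\zeta$ and $f$ obey the same recursion, which does not increase uniform distances. So $\beta^{-1}V_{\beta\psi}(\zeta)\to f(0,0)$. Moreover
\[
\beta^{-1}S_0(\zeta)\le\frac12\int_0^\tau\frac{\rd t}{\chi+\int_t^\tau\gamma}\longrightarrow\frac12\int_0^1\frac{\rd t}{\lambda(t)}.
\]
Thus $\limsup_\beta G^\beta_\psi(s)\le G_\psi(s)$.

Conversely, let $\zeta\in\cM_{s/\beta}$ be a step function, and let $\chi>0$. The terminal condition in \eqref{eq:pde0} is at most $\psi+\chi L^2/2$. Using also $S_{\chi/\beta}\le S_0$, we get
\[
G_\psi(s)\le\cP_\psi(\beta\zeta,\chi)\le\frac{\cF_{\beta\psi}(\zeta)}\beta+\frac{\alpha\chi L^2}2+\frac{\log(1+\beta/\chi)}{2\beta}.
\]
Approximate a minimizer of $\cF_{\beta\psi}$ from above by step functions. Letting $\beta\to\infty$ and then $\chi\downarrow0$ proves $(i)$.

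\paragraph{The discontinuous potential --}
Fix $K$ large enough for \eqref{eq:compare}; this choice does not depend on $\eta$. By Lemma~\ref{lem:margin} and \eqref{eq:sandwich}, for $\eta\le\eta_0$,
\[
M_{\psi^+_\eta+\kappa h}\le M_{\psi^-_\eta+\kappa h}+4\eps n+\eps|\kappa|C_K\sqrt{mn}
\]
outside an event of probability $e^{-Kn}$. Hence $G_{\psi^+_\eta+\kappa h}(s)-G_{\psi^-_\eta+\kappa h}(s)\to0$ as $\eta\downarrow0$.
Both $M_\psi$ and $G_\psi$ are monotone in $\psi$, so $(ii)$ follows. \qed

\section{The Parisi formula for fractional moments: proof of Theorem~\ref{thm:moments}}\label{app:parisi}

We write a fractional moment as the free energy of independent copies of the system with Poisson--Dirichlet weights, as in the multi-scale models of \cite{CoM}.
We then adapt two known arguments to this larger system.
The upper bound uses Mourrat's contact point method \cite{Mou}, with a Poisson number of rows as in \cite{CCGM}.
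The lower bound is a cavity argument \cite{ASS} based on restriction to a random subspace, an idea used in \cite{Xie}.

\subsection{The enriched system}

Fix $0<\zeta_0<\dots<\zeta_k<\zeta_{k+1}=1$. Let $(v_a)$, $a=(a_0,\dots,a_k)\in\mathbb N^{k+1}$, be the weights of a Ruelle probability cascade with parameters $\zeta_0,\dots,\zeta_k$.
Let $2\le d\le n$ and $t\in[0,\alpha]$, and let $N$ be Poisson with mean $tn$.

To each $a_0$ attach Gaussian rows $W^{a_0}_\mu\in\R^d$, and centered Gaussian processes $h_j^{a_0}$ on $\cS^{d-1}$ with covariance $(x\cdot x')^j$.
To each node $(a_0,\dots,a_l)$ attach a standard Gaussian vector $g_{a_0\dots a_l}\in\R^d$. All these objects are independent.
For $\boldsymbol\nu\in[0,\infty)^{k+1}$ and $u\in[0,3]^n$, define
\[
H(a,x)=\sum_{\mu\le N}\phi(W^{a_0}_\mu\cdot x)+\sum_{l=0}^k\sqrt{\nu_ln}\,g_{a_0\dots a_l}\cdot x+\sum_{j=1}^nu_jH_j(a,x),\qquad H_j=n^{0.4}2^{-j}h_j^{a_0}(x).
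\]
Let $\Theta=\log\sum_av_a\int e^{H(a,x)}\mu_d(\rd x)$ and $F(t,\boldsymbol\nu,u)=\EE\Theta$. We write $\langle\cdot\rangle$ for the Gibbs average over replicas of $(a,x)$.

The overlap of two replicas is $R=\one\{a_0=a_0'\}\,x\cdot x'$. It is the inner product of the unit vectors $e_{a_0}\otimes x$ and $e_{a_0'}\otimes x'$.
A \emph{fresh row} is an independent centered Gaussian process $w(a,x)=w^{a_0}\cdot x$ with covariance $R$.
Let $\mathcal E_l$ be the event that two replicas agree in $a_0,\dots,a_l$.

We use two standard properties of cascades \cite[Chapters 2 and 4]{Pan}.
First, $\EE[\Theta\mid N]$ is obtained from $\log\int e^H\rd\mu_d$ by applying $\LL_{\zeta_l}$ to the variables of level $l$, successively for $l=k,\dots,0$.
Second, $\EE\langle\one_{\mathcal E_l}\rangle=1-\zeta_l$.

Poisson and Gaussian differentiation give
\begin{equation}\label{eq:derivatives}
\partial_tF=n\,\EE\log\langle e^{\phi(w)}\rangle,\qquad
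\partial_{\nu_l}F=\frac n2\big(1-\EE\langle R\one_{\mathcal E_l}\rangle\big),\qquad
\partial_{u_j}F=n^{0.8}4^{-j}u_j\big(1-\EE\langle R^j\rangle\big).
\end{equation}
In particular the perturbation changes $F$ by $O(n^{0.8})$.
By Jensen's inequality, adding a row changes $\EE[\Theta\mid N]$ by an amount between $\EE\phi(\xi)$ and $\LL_1[\phi(\xi)]$. So at $t=\alpha$ we may replace $N$ by $m$, at a cost $o(n)$.

\paragraph{Concentration --}
Write $e^\Theta$ as a ratio of two sums, using the unnormalized cascade weights.
Given $N$, each sum has the form $\sum_i\pi_iY_i$, where $(\pi_i)$ is a Poisson process of intensity $\zeta_0y^{-1-\zeta_0}\rd y$ and the $Y_i$ are i.i.d.
Such a sum is distributed as $(\EE Y_1^{\zeta_0})^{1/\zeta_0}\sum_i\pi_i$. Hence $\mathrm{Var}(\Theta\mid N)\le C(\zeta_0)$.
It follows that $\EE|\Theta-F|\le C\sqrt n$, uniformly in $d,t,\boldsymbol\nu,u$.

Let $\Delta_j=n^{-0.8}\,\EE\langle|H_j-\EE\langle H_j\rangle|\rangle$.
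The function $\Theta$ is convex in $u_j$. Its first two derivatives are the Gibbs mean and variance of $H_j$.
Comparing derivatives with difference quotients of step $y=n^{-0.1}$ gives, for $u_j\in[1,2]$,
\begin{equation}\label{eq:conc}
n^{0.8}\Delta_j\le\sqrt{\partial^2_{u_j}F}+\frac{F(u+ye_j)+F(u-ye_j)-2F(u)}y+\frac{C\sqrt n}y .
\end{equation}

\paragraph{Adding rows --}
Besides regular potentials, we need $\phi_\chi(h)=\frac12\log(1+1/\chi)-h^2/(2\chi)$ for $\chi>0$.
The corresponding solution of the PDE is $-h^2/(2\chi+2\lambda_\zeta(t))$ plus a function of $t$. A direct computation gives $V_{\phi_\chi}=-S_\chi$.

\begin{lemma}[Cavity limit]\label{lem:cavity}
Consider a sequence of enriched systems with $n\to\infty$, all $u_j\in[1,2]$, and $\Delta_j\to0$ for each $j$.
Along a subsequence, $R$ converges in law to a variable in $[0,1]$ with distribution function $\hat\zeta\in\cM_{\zeta_0}$.
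Along this subsequence, for finitely many fresh rows $w_i$ and potentials $\phi_i$ that are regular or of the form $\phi_\chi$,
\[
\EE\log\Big\langle\exp\sum_i\phi_i(w_i)\Big\rangle\longrightarrow\sum_iV_{\phi_i}(\hat\zeta).
\]
\end{lemma}

\begin{proof}
Pass to a subsequence along which the overlap array converges in law. Let $\Xi$ be a bounded function of the overlaps of $l$ replicas. Gaussian integration by parts gives
\[
\Big|\,l\,\EE\langle\Xi R_{1,l+1}^j\rangle-\EE\langle\Xi\rangle\EE\langle R_{12}^j\rangle-\sum_{i=2}^l\EE\langle\Xi R_{1i}^j\rangle\Big|\le4^j\|\Xi\|_\infty\Delta_j .
\]
So the limiting array satisfies the Ghirlanda--Guerra identities.
We use the following results on such arrays \cite[Chapter 2]{Pan}. Their entries are non-negative. The law of the off-diagonal array is a continuous function of the law of $R_{12}$. When the latter has finite support, the array is that of a Ruelle cascade.
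Since $R=0$ outside $\mathcal E_0$, we also have $\hat\zeta(0)\ge\zeta_0$.

Put $U=\sum_i\phi_i(w_i)$, and let $U_K$ be its truncation to $[-K,K]$. The law of $U$ is the same at every configuration.
Since $\langle U\rangle\le\log\langle e^U\rangle\le\langle e^U\rangle$, the variable $\log\langle e^U\rangle$ is uniformly bounded in $L^2$, and so is $\log\langle e^{U_K}\rangle$.
Also $\EE\langle|e^U-e^{U_K}|\rangle\to0$ uniformly as $K\to\infty$. So truncation changes $\EE\log\langle e^U\rangle$ by a uniformly small amount.

Now approximate the logarithm by polynomials on $[e^{-K},e^K]$. Each moment $\EE\langle e^{U_K}\rangle^l$ is the expectation of a continuous function of finitely many overlaps.
Thus $\EE\log\langle e^U\rangle$ extends to a continuous functional of the law of the array, with diagonal entries equal to one.
On a finite cascade with distribution function $\zeta$, the cascade recursion evaluates this functional as $\sum_iV_{\phi_i}(\zeta)$. The continuity of $V_{\phi_i}$ completes the proof.
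\end{proof}

\subsection{The upper bound}

Take $d=n$ and $0=q_{-1}\le q_0\le\dots\le q_k<1$. Let $\zeta$ equal $\zeta_l$ on $[q_{l-1},q_l)$ and $1$ on $[q_k,1)$.
Write $\lambda_l=\lambda_\zeta(q_l)$ and $c_l=\int_0^1\max(\zeta,\zeta_l)$. Note that
\begin{equation}\label{eq:cl}
c_l=\zeta_lq+\lambda_\zeta(q)\qquad\text{for }q\in[q_{l-1},q_l].
\end{equation}
We will prove that, for every $\boldsymbol\nu$,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac1nF(\alpha,\boldsymbol\nu,0)\le\cF_\phi(\zeta)+\frac12\sum_lc_l\nu_l .
\end{equation}

\paragraph{The system without rows --}
We compare the sphere with a Gaussian measure, as in \cite{Tal06}. Let $K(b)=b-1-\log b\ge0$.
For $z\in\R^n$, the integral $\int e^{\rho z\cdot x}\mu_n(\rd x)$ is non-decreasing in $\rho\ge0$.
If $y\sim\mathcal N(0,\mathrm I_n/b)$, Stirling's formula gives
\[
\PP[\|y\|^2\ge n]\ge\frac{(bn/2)^{n/2-1}e^{-bn/2}}{\Gamma(n/2)}\ge\frac{e^{-nK(b)/2}}{Cb\sqrt n}.
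\]
Since $\EE e^{z\cdot y}=e^{\|z\|^2/(2b)}$, we obtain for every $b>0$
\[
\log\int e^{\sqrt n\,z\cdot x}\mu_n(\rd x)\le\frac{\|z\|^2}{2b}+\frac n2K(b)+\log(Cb\sqrt n).
\]
Set $b_{-1}=1/\lambda_{-1}$ and $b_l=b_{l-1}+\zeta_l\nu_l$, and use this bound with $b=b_k$. Each step of the cascade recursion is then explicit:
\[
\LL_{\zeta_l}\Big[\frac{(h+\sqrt{\nu_l}\,\xi)^2}{2b_l}\Big]=\frac{h^2}{2b_{l-1}}+\frac1{2\zeta_l}\log\frac{b_l}{b_{l-1}} .
\]
Therefore $F(0,\boldsymbol\nu,0)\le\frac n2\big[K(b_k)+\sum_l\zeta_l^{-1}\log(b_l/b_{l-1})\big]+\log(Cb_k\sqrt n)$.
By the definition of $S_0$ and by \eqref{eq:cl},
\[
2S_0(\zeta)=\log\lambda_k+\sum_l\frac1{\zeta_l}\log\frac{\lambda_{l-1}}{\lambda_l},\qquad
c_l\nu_l=b_lq_l-b_{l-1}q_{l-1}+\frac{b_l\lambda_l-b_{l-1}\lambda_{l-1}}{\zeta_l}.
\]
We sum by parts, using $\lambda_k=1-q_k$ and $K(b_{-1}\lambda_{-1})=0$. The result is
\begin{equation}\label{eq:initial}
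F(0,\boldsymbol\nu,0)-\frac n2\sum_lc_l\nu_l\le nS_0(\zeta)-\frac n2\sum_{l=0}^k\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)K(b_l\lambda_l)+\log(Cb_k\sqrt n).
\end{equation}
The right-hand side is at most $nS_0(\zeta)+O(\log n)$, uniformly in $\boldsymbol\nu$. For fixed $n$, it tends to $-\infty$ as $\|\boldsymbol\nu\|\to\infty$.

\paragraph{The contact point --}
Fix $\eps>0$. On $[0,\alpha]\times[0,\infty)^{k+1}\times[0,2]^n$, consider
\[
\Psi(t,\boldsymbol\nu,u)=F(t,\boldsymbol\nu,u)-nt\big(V_\phi(\zeta)+\eps\big)-\frac n2\sum_lc_l\nu_l-8n^{0.8}\sum_j4^{-j}(u_j-1)^2 .
\]
By \eqref{eq:derivatives} and \eqref{eq:initial}, $\Psi$ attains its maximum. Suppose that, for infinitely many $n$, it does so at a point with $t>0$.

The sign of $\partial_{u_j}\Psi$ forces $u_j\in[1,5/4]$ at that point.
Maximality then bounds $\partial_{u_j}^2F$ by $4n^{0.8}$, and the second difference in \eqref{eq:conc} by $4n^{0.8}y^2$.
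So $\Delta_j=O(n^{-0.1})$, and Lemma~\ref{lem:cavity} provides a limit $\hat\zeta$.

The condition $\partial_{\nu_l}\Psi\le0$ reads $\EE\langle R\one_{\mathcal E_l}\rangle\ge1-c_l$. For $q\in[q_{l-1},q_l]$ it gives, with \eqref{eq:cl},
\[
\EE\langle(R-q)_+\rangle\ge\EE\langle(R-q)\one_{\mathcal E_l}\rangle\ge1-c_l-q(1-\zeta_l)=1-q-\lambda_\zeta(q).
\]
The left-hand side converges to $1-q-\lambda_{\hat\zeta}(q)$. Thus $\lambda_{\hat\zeta}\le\lambda_\zeta$ on $[0,q_k]$. This also holds on $[q_k,1]$, where $\zeta=1$.
By \eqref{eq:monotone}, $V_\phi(\hat\zeta)\le V_\phi(\zeta)$.
On the other hand, $\partial_t\Psi\ge0$ gives $V_\phi(\hat\zeta)\ge V_\phi(\zeta)+\eps$, a contradiction.

For large $n$ the maximum is therefore attained at $t=0$, where $\Psi\le nS_0(\zeta)+o(n)$. Letting $\eps\downarrow0$ proves \eqref{eq:upper}.

\paragraph{Conclusion --}
Every $\zeta\in\cM_0$ is an $L^1$ limit, from above, of positive step functions equal to $1$ near $1$. This approximation does not increase $S_0$.
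We may also insert further levels, with $q_l=q_{l-1}$.

For $(i)$ with $r>0$, take $\zeta_0=r$, $\nu_0=\nu$, and all other $\nu_l=0$. Then $F(\alpha,\boldsymbol\nu,0)=\LL_r[\log Z_{\phi,\nu}]+o(n)$ and $c_0=\int\zeta$. So \eqref{eq:upper} is the upper bound in $(i)$.

For $(ii)$, take $\zeta_l=r$ for some $l\ge1$, and let $\nu_l=\nu$ be the only field. As $\LL_{\zeta_0}\ge\LL_0$, we have $F(\alpha,\boldsymbol\nu,0)\ge r^{-1}\EE_W\log\EE_gZ^r_{\phi,\nu}-o(n)$. This proves $(ii)$.

\subsection{The lower bound}

Take $k=0$ and $\zeta_0=r\in(0,1)$, and fix $\chi>0$.
Let $F_d$ be the free energy in dimension $d$ with $(t,\nu_0)=\frac dn(\alpha,\nu)$.
Let $F'_d$ be the free energy in dimension $d$ with $(t,\nu_0)=\frac{d-1}n(\alpha,\nu)$, and let $\langle\cdot\rangle$ refer to this second system.
With $N'$ an independent Poisson variable of mean $\alpha$,
\begin{equation}\label{eq:rows}
F_d-F'_d=\EE\log\Big\langle\exp\Big\{\sqrt\nu\,w_0+\sum_{i=1}^{N'}\phi(w_i)\Big\}\Big\rangle .
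\end{equation}

\paragraph{Removing a dimension --}
We claim that, for $d\ge3$ and a numerical sequence $\eps_d\to0$,
\begin{equation}\label{eq:slice}
F_{d-1}-F'_d\le\EE\log\langle e^{\phi_\chi(w)}\rangle+\eps_d .
\end{equation}
Condition on $N$, and let $H$ be the Hamiltonian of a single copy in the second system.
Let $y\in\R^d$ be an independent standard Gaussian vector, and let $Z^y$ be the average of $e^H$ over $\cS^{d-1}\cap y^\perp$.
By rotation invariance, $Z^y$ is independent of $y$. Its law is that of the partition function of a single copy in $F_{d-1}$.

Let $\rho_d\sim\sqrt{d/(2\pi)}$ be the density at zero of a coordinate under $\mu_d$. Since $H$ is continuous,
\[
Y:=\frac{\sqrt{2\pi}\,\rho_d}{\|y\|}Z^y=\lim_{\tau\downarrow0}\frac{\sqrt{2\pi}}{2\tau}\int\one\{|y\cdot x|<\tau\}\,e^{H(x)}\mu_d(\rd x).
\]
Write $y=(y'+\sqrt\chi\,y'')/\sqrt{1+\chi}$, with $y',y''$ independent and standard. Fatou's lemma gives
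\[
\EE[Y\mid y',H]\le\int e^{\phi_\chi(y'\cdot x)+H(x)}\mu_d(\rd x).
\]
By independence, Jensen's inequality and the concavity of the $r$-th power,
\[
\LL_r[\log Z^y]+\log\big(\rho_d\sqrt{2\pi/d}\big)\le\LL_r[\log Y]\le\LL_r\Big[\log\int e^{\phi_\chi(y'\cdot x)+H(x)}\mu_d(\rd x)\Big].
\]
Averaging over $N$ and using the cascade recursion proves \eqref{eq:slice}.

\paragraph{Summing the increments --}
Let $D_d(u)$ be the right-hand side of \eqref{eq:rows} minus $\EE\log\langle e^{\phi_\chi(w)}\rangle$. By Jensen's inequality it is bounded, uniformly in $n,d,u$. We have shown that $F_d-F_{d-1}\ge D_d-\eps_d$.

Let the $u_j$ be independent and uniform on $[1,2]$. By \eqref{eq:derivatives}, $\int_0^3\partial^2_{u_j}F\,\rd u_j\le Cn^{0.8}$.
So the average of the second difference in \eqref{eq:conc} is at most $Cn^{0.8}y^2$. It follows that $\EE_u\Delta_j\le Cn^{-0.1}$, uniformly in $d$.

Given any sequence of pairs $(n,d)$ with $n\to\infty$, we can thus extract a subsequence along which $\Delta_j\to0$ for all $j$ and almost every $u$.
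We apply Lemma~\ref{lem:cavity} for each such $u$, using dominated convergence in $N'$. Note that $V_{\sqrt\nu h}(\zeta)=\frac\nu2\int\zeta$. Fatou's lemma in $u$ then gives
\[
\liminf_{n\to\infty}\ \min_{3\le d\le n}\EE_uD_d\ge\min_{\zeta\in\cM_r}\Big\{\alpha V_\phi(\zeta)+S_\chi(\zeta)+\frac\nu2\int_0^1\zeta\Big\}.
\]
Sum over $3\le d\le n$. Since $F_2=O(n^{0.8})$ and $F_n=\LL_r[\log Z_{\phi,\nu}]+o(n)$, the right-hand side is a lower bound for $\liminf n^{-1}\LL_r[\log Z_{\phi,\nu}]$.
As $\chi\downarrow0$, these continuous functionals increase on a compact set. Their minima therefore converge to the minimum of the limit. This proves $(i)$ for $r\in(0,1)$.

\paragraph{The case $r=0$ --}
The function $\log Z_{\phi,\nu}$ is $C\sqrt n$-Lipschitz in $(W,g)$. Gaussian concentration gives
\[
0\le\LL_r[\log Z_{\phi,\nu}]-\EE\log Z_{\phi,\nu}\le Crn .
\]
Testing with $\max(\zeta,r)$ and using \eqref{eq:variation}, the minima over $\cM_r$ and $\cM_0$ differ by at most $Cr$. Letting $r\downarrow0$ completes the proof. \qed

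\end{document}
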